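# The Optimal Bias of Real-Valued Losses under Tampering Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms can be poisoned even by correctly labelled training examples. In the $p$-tampering model, an online attacker controls each example with a fixed probability. Several attacks are known to increase the expected loss of every learner, but for real-valued losses the largest increase that can be guaranteed has remained open. We determine it for every distribution of the clean loss. The extremal defence is a detector-based switched model, against which stealthy attacks are optimal. The matching attack runs in polynomial time and treats the learner as a black box. When only the mean and variance of the loss are given, the answer is explicit and changes form at attack probability one half.

## I. Introduction

Training data is often collected over time from sources that cannot all be trusted. A classical model of this situation lets an attacker replace each example independently with probability $\gamma$ [1]. When the replacements must lie in the support of the clean distribution, and thus carry correct labels, the attack is called *$p$-tampering*, with $p=\gamma$ [2], [3]. Such attacks apply to every learner whose loss depends on its training data. They differ from attacks that choose which examples to replace [6], [7].

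Let the loss $Y\in[0,1]$ of the trained predictor have mean $\mu$ and variance $\sigma^2$ under clean training data. A bias of order $\gamma\sigma^2$ was obtained for uniform bits in [2] and for general examples in [3]. Mahloujifar, Diochnos and Mahmoody [4] asked for the maximum possible bias of real-valued functions under tampering. They gave an attack with expected loss at least

$$\mu+\frac{\gamma\sigma^2}{1-\gamma+\gamma\mu}. \tag{1}$$

Mahloujifar, Mahmoody and Mohammed [5] later obtained

$$\mu^{-\gamma}\,\mathbb E[Y^{1+\gamma}], \tag{2}$$

which also holds for correlated attack events. For binary losses, (2) equals $\mu^{1-\gamma}$, which is matched in the limit by a conjunction of many likely events. For general losses, (1) and (2) are to our knowledge the best published guarantees, and no matching defence has been given.

To close this gap, we construct a defence and describe it in the terminology of Eriksson, Zachariah and Teixeira [8], developed for test-time attacks on linear models. Their predictor switches to a recovery model when a detector raises an alarm. The recovery gives the attacker nothing that it could not obtain undetected, so only stealthy attacks need to be analysed and the risk becomes explicit. Our defence has the same property, sequentially over the training examples, and we show that no other defence does better.

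Our main contributions are (i) the optimal bias for every loss distribution, up to $O(1/n)$ for $n$ examples and fixed $\gamma$, (ii) an explicit optimal bound in terms of $\mu$ and $\sigma^2$, and (iii) a polynomial-time attack that attains both to any accuracy.

The order in which our defence produces its outputs is modelled on Perkins' solution of the Skorokhod embedding problem [9]. Its optimality is certified by a special function, in the manner of Burkholder [10]. Choosing examples by means of random continuations is a standard device [2]–[5], [11].

*Notation:* We fix $\gamma\in(0,1)$ and write $q=1/(1-\gamma)$ and $\omega(r)=3r^{1-\gamma}$. A *law* is a probability distribution on $[0,1]$. The 1-Wasserstein distance between laws is denoted $W$, and $\log$ is the natural logarithm.

## II. Problem Formulation

Let $x=(x_1,\dots,x_n)$ be independent examples from a distribution $P$ on a measurable space $\mathcal X$. Let $f:\mathcal X^n\to[0,1]$ be measurable. We think of $f(x)$ as the loss at a target point, or the test risk, of the predictor trained on $x$. Every $f$ arises in this way: take a learner that predicts $f(x)$ at a target with label zero, under absolute loss. The distribution $\nu$ of $f(x)$ is the *clean law*.

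**Definition 1.** Let $a_1,\dots,a_n\in\{0,1\}$ be attack events of probability $\gamma$, independent of each other and of $x$. An *attack* produces

$$\widetilde x_i=\begin{cases}x_i,&\text{if }a_i=0,\\ z_i,&\text{if }a_i=1,\end{cases}$$

where $z_i$ is chosen by a randomized rule from the history before step $i$. The attack is *clean-label* if the conditional distribution of each $z_i$ is absolutely continuous with respect to $P$.

For discrete $P$, these clean-label attacks are the $p$-tampering attacks of [3], [4]. The *risk* of $f$ is

$$R(f)=\sup\ \mathbb E[f(\widetilde x)],$$

where the supremum is over clean-label attacks. Its *bias* is $R(f)-\mathbb E[f(x)]$. The best guarantee that holds for all learners with clean law $\nu$ is

$$R_n(\nu)=\inf\{R(f):\ (P,f)\text{ has }n\text{ examples and clean law }\nu\}.$$

**Definition 2.** A *switched model* consists of detectors $\delta_i:\mathcal X\to\{0,1\}$, recovery outputs $c_i\in[0,1]$ for $i=1,\dots,n$, and a nominal output $w_n\in[0,1]$. The false alarm rates are $\alpha_i=P(\delta_i=1)<1$. The model outputs $c_i$ if $i$ is the first index with $\delta_i(\widetilde x_i)=1$, and outputs $w_n$ if there is no alarm.

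**Definition 3.** An attack is *stealthy* w.r.t. these detectors if $\delta_i(z_i)=0$ almost surely for all $i$.

The goal of the paper is to determine $R_n(\nu)$, and to attain it both by a defence and by an efficient attack.

## III. Theoretical results

We first give a condition under which an attacker gains nothing by causing an alarm. For a switched model, define

$$w_{i-1}=w_i-(1-\gamma)\alpha_i(w_i-c_i),\qquad i=n,\dots,1. \tag{3}$$

**Definition 4.** A switched model is *secure* if $c_i\le w_i$ for all $i$.

The following is a sequential counterpart of [8, Proposition 1].

**Proposition 1.** *If $f$ is a secure switched model, then $\mathbb E[f(\widetilde x)]\le w_0$ under every attack, clean-label or not. Equality holds for every stealthy attack, and $R(f)=w_0$.*

*Proof.* Let $Z_i=w_i$ if the first $i$ examples raise no alarm, and let $Z_i=c_j$ if the first alarm occurs at $j\le i$. Then $Z_0=w_0$ and $Z_n=f(\widetilde x)$, and $Z$ is constant after an alarm. Given a history with no alarm before step $i$, the expectation of $Z_i$ is at most

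$$(1-\gamma)\big((1-\alpha_i)w_i+\alpha_ic_i\big)+\gamma\max\{w_i,c_i\}=w_{i-1},$$

with equality for a stealthy attack. Thus $Z$ is a supermartingale, and a martingale under stealthy attacks. Drawing $z_i$ from $P$ conditioned on $\delta_i=0$ is both stealthy and clean-label. ∎

It remains to choose the false alarm rates and recovery outputs. For a law $\nu$ supported on $k$ points, we do so by the following *pooling procedure*.

The procedure maintains a pool of mass $S$ at a position $t$, and a remainder measure supported on $[0,t]$. Initially the pool is the highest atom of $\nu$, and the remainder consists of the other atoms. A step transfers mass $m$ from an atom $c$ of the remainder to the pool, and updates

$$(S,t)\ \longmapsto\ \left(S+m,\ \ c+(t-c)\Big(\frac{S}{S+m}\Big)^{1-\gamma}\right). \tag{4}$$

Note that the step preserves $S(t-c)^q$. There are two kinds of steps.

- If the remainder has an atom at $t$, a *resting step* transfers all of that atom.
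- Otherwise, a *moving step* takes $c$ to be the lowest atom of the remainder. It transfers as much of that atom as possible without moving the pool below the highest atom of the remainder.

A moving step either exhausts $c$ or is followed by a resting step. The remainder is therefore empty after fewer than $2k$ steps. We denote the final position by $v(\nu)$. Reading the procedure backwards gives a secure model.

**Proposition 2.** *Let $\nu$ be supported on at most $k$ points, and let $n>2k$. There is a secure switched model $f$ with $n$ examples and clean law $\nu$ such that*

$$R(f)\le v(\nu)+\frac{q}{n-2k}.$$

*Proof.* Let $\Delta=1/(n-2k)$. Since (4) preserves $S(t-c)^q$, a moving step can be split into several steps with the same $c$ without changing its result. The pool travels a total distance of at most one. Hence at most $1/\Delta+2k=n$ steps suffice to make every step travel at most $\Delta$. Add steps with $m=c=0$ until there are exactly $n$.

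Number the steps in reverse, so that step $i$ transfers mass from $c_i$ and takes $(S_i,t_i)$ to $(S_{i-1},t_{i-1})$. Then $S_0=1$, $t_0=v(\nu)$ and $c_i\le t_i$. Let $P$ be uniform on $[0,1]$, and set

$$\alpha_i=1-S_i/S_{i-1},\qquad \delta_i(x_i)=\mathbf 1\{x_i<\alpha_i\},\qquad w_n=t_n.$$

On clean data, the first alarm occurs at $i$ with probability $S_{i-1}-S_i$, and no alarm occurs with probability $S_n$. The clean law is therefore $\nu$.

By (4), the distance travelled in step $i$ is

$$d_i=t_i-t_{i-1}=(1-\gamma)(t_i-c_i)\int_{1-\alpha_i}^1r^{-\gamma}\,dr.$$

The integrand lies between $1$ and $1/(1-\alpha_i)$, so

$$(1-\alpha_i)d_i\le(1-\gamma)\alpha_i(t_i-c_i)\le d_i. \tag{5}$$

Put $e_i=w_i-t_i$. Then $e_n=0$, and (3) gives

$$e_{i-1}=\big(1-(1-\gamma)\alpha_i\big)e_i+\big[d_i-(1-\gamma)\alpha_i(t_i-c_i)\big].$$

By (5), the bracket lies between $0$ and $\alpha_i\Delta=(1-\gamma)\alpha_i\,q\Delta$. Backward induction gives $0\le e_i\le q\Delta$ for all $i$. Thus $c_i\le t_i\le w_i$, and the model is secure. Proposition 1 now gives $R(f)=w_0\le v(\nu)+q\Delta$. ∎

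We next turn to attacks on an arbitrary $f$. Our attacks are greedy with respect to a transformed loss.

**Definition 5.** An increasing bijection $U:[0,1]\to[0,1]$ is *admissible* if, for every $y\in[0,1)$, the function

$$t\longmapsto\frac{U(t)-U(y)}{(t-y)^q}$$

is non-increasing on $(y,1]$. For a law $\nu$, let

$$C_U(\nu)=U^{-1}\Big(\int U\,d\nu\Big),\qquad B(\nu)=\sup_{U\text{ admissible}}C_U(\nu).$$

The admissible functions form a convex set that contains the identity. The functional $B$ is monotone under stochastic order. By differentiating the ratio, we see that a Lipschitz increasing bijection is admissible if

$$(t-y)\,U'(t)\le q\big(U(t)-U(y)\big) \tag{6}$$

for almost every $t$ and all $y<t$.

**Lemma 1.** *Let $U$ be admissible and let $Y$ take values in $[0,b]\subseteq[0,1]$. Then*

$$U^{-1}\big(\mathbb E[U(Y)]\big)\le(1-\gamma)\mathbb E[Y]+\gamma b.$$

*Proof.* The point $(\mathbb E[Y],\mathbb E[U(Y)])$ lies in the convex hull of the graph of $U$ over $[0,b]$. Every point on the upper boundary of this compact planar set is a convex combination of two points of the graph. Hence there are $0\le y\le t\le b$ and $r\in[0,1]$ with

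$$\mathbb E[Y]=y+r(t-y),\qquad \mathbb E[U(Y)]\le U(y)+r\big(U(t)-U(y)\big).$$

Let $z=y+r^{1-\gamma}(t-y)$. Then $U(z)-U(y)\ge r(U(t)-U(y))$. This follows from admissibility if $z>y$, and both sides vanish otherwise. Thus $\mathbb E[U(Y)]\le U(z)$. Finally, $r^{1-\gamma}\le(1-\gamma)r+\gamma$ gives $z\le(1-\gamma)\mathbb E[Y]+\gamma t$. ∎

For an admissible $U$, define

$$h_i(\widetilde x_1,\dots,\widetilde x_i)=\mathbb E\big[U\big(f(\widetilde x_1,\dots,\widetilde x_i,x_{i+1},\dots,x_n)\big)\big],$$

where the expectation is over a clean continuation. The *greedy attack* with parameters $(U,N)$ acts as follows when $a_i=1$. It draws $N$ fresh candidates from $P$, estimates $h_i$ for each by averaging over $N^3$ clean continuations, and injects the candidate with the largest estimate. The injected example has density at most $N$ with respect to $P$, so the attack is clean-label.

**Proposition 3.** *Let $f$ have clean law $\nu$. If $U$ is admissible and $U^{-1}$ is $L$-Lipschitz, then the greedy attack achieves*

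$$\mathbb E[f(\widetilde x)]\ge C_U(\nu)-\frac{2nL}{N}. \tag{7}$$

*Moreover, $R(f)\ge B(\nu)$.*

*Proof.* Write $\psi=U^{-1}$ and condition on the history before step $i$. Let $H$ be the value of $h_i$ at a clean example, so that $\mathbb E[H]=h_{i-1}$. Let $H_1,\dots,H_N$ be its values at the candidates, and let $T$ be its value at the selected candidate. Then $T$ is independent of $H$.

Each estimate has mean squared error at most $1/(4N^3)$. The largest of the $N$ absolute errors therefore has expectation at most $1/(2N)$, which gives $\mathbb E[\max_jH_j-T]\le1/N$. By exchangeability, $H>\max_jH_j$ has probability at most $1/(N+1)$. Consequently,

$$\mathbb E[(H-T)_+]\le 2/N.$$

Given $T$, apply Lemma 1 to $Y=\psi(\min\{H,T\})$ with $b=\psi(T)$. Since $Y\le\psi(H)$, we obtain

$$
\begin{aligned}
(1-\gamma)\mathbb E[\psi(H)]+\gamma\psi(T)&\ge\psi\big(\mathbb E[\min\{H,T\}\mid T]\big)\\
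&\ge\psi(h_{i-1})-L\,\mathbb E[(H-T)_+\mid T].
\end{aligned}
$$

Averaged over $T$, the left side is the conditional expectation of $\psi(h_i)$ under the attack. Thus $\mathbb E[\psi(h_i)]\ge\mathbb E[\psi(h_{i-1})]-2L/N$. Since $\psi(h_0)=C_U(\nu)$ and $\psi(h_n)=f(\widetilde x)$, summing over $i$ proves (7).

For an arbitrary admissible $U$ and $\lambda\in(0,1)$, the function

$$U_\lambda(t)=(1-\lambda)U(t)+\lambda t \tag{8}$$

is admissible and has a $1/\lambda$-Lipschitz inverse. Letting $N\to\infty$ in (7) gives $R(f)\ge C_{U_\lambda}(\nu)$. Since $|U_\lambda-U|\le\lambda$,

$$U\big(C_{U_\lambda}(\nu)\big)\ge\int U\,d\nu-2\lambda. \tag{9}$$

Letting $\lambda\to0$ gives $R(f)\ge C_U(\nu)$, and we take the supremum over $U$. ∎

We now show that the pooling procedure also produces a transformation for which the attack meets the defence.

**Lemma 2.** *For every finitely supported law $\nu$, there is an admissible, $q$-Lipschitz $U$ such that $C_U(\nu)=v(\nu)$ and*

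$$t-y\le\omega\big(U(t)-U(y)\big)\qquad\text{for all }y\le t. \tag{10}$$

*Proof.* Write $v=v(\nu)$. Let the $j$th moving step take the pool from $b_{j-1}$ to $b_j$ using the atom $y_j$, for $j=1,\dots,J$. If $J=0$, the identity has the required properties. Otherwise, each moving step uses the lowest remaining atom and ends strictly above it, so

$$y_1\le\dots\le y_J<v=b_J<\dots<b_0.$$

*Construction.* For $t\in[v,1]$ we define a line $\Lambda_t$ with slope $s(t)$. For $t\ge b_0$, let $\Lambda_t(y)=y$ and $s(t)=1$. For $j=1,\dots,J$ in turn, and $t\in[b_j,b_{j-1}]$, let

$$s(t)=s(b_{j-1})\Big(\frac{t-y_j}{b_{j-1}-y_j}\Big)^{q-1},\qquad \Lambda_t(y)=\Lambda_{b_{j-1}}(y_j)+s(t)(y-y_j).$$

Thus the line pivots about its point over $y_j$ during step $j$. The slope $s$ is continuous and non-decreasing, with values in $(0,1]$. Define

$$U(y)=\min\{\Lambda_t(y):\ \max\{y,v\}\le t\le1\}. \tag{11}$$

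On $[b_j,b_{j-1}]$, the map $t\mapsto\Lambda_t(y)$ is non-decreasing if $y\ge y_j$ and non-increasing if $y\le y_j$. Since the $y_j$ are ordered, the minimum in (11) is attained

- (a) at $t=y$, if $y\ge v$;
- (b) at $t=b_j$, if $y\le v$ and $j$ is the number of indices $i$ with $y_i\le y$;
- (c) at every $t\in[b_j,b_{j-1}]$, if $y=y_j$.

By (a) and (c), for $t\in[b_j,b_{j-1}]$,

$$U(t)-U(y_j)=s(t)(t-y_j)=A_j(t-y_j)^q, \tag{12}$$

with a constant $A_j>0$. Hence $U'=qs$ on $(v,b_0)$, and $U'=s=1$ on $(b_0,1)$. On $[0,v]$, the function $U$ is a minimum over a fixed family of lines, so it is concave. By (b), it is piecewise linear there, with slopes among the $s(b_j)$. Also $U(1)=1$, and $U(0)=\Lambda_1(0)=0$ because $t\mapsto\Lambda_t(0)$ is non-increasing. Thus $U$ is a $q$-Lipschitz increasing bijection of $[0,1]$.

*Admissibility.* For $t<v$, condition (6) follows from concavity and $q\ge1$. For $t>v$ and $y<t$, (11) and (a) give

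$$U(y)\le\Lambda_t(y)=U(t)-s(t)(t-y).$$

Together with $U'(t)\le qs(t)$, this proves (6).

*Value.* Suppose moving step $j$ adds mass $m$ to a pool of mass $S$. Since it preserves $S(t-y_j)^q$, (12) gives

$$S\,U(b_{j-1})+m\,U(y_j)=(S+m)\,U(b_j).$$

The integral of $U$ over the pool and the remainder is therefore unchanged by moving steps. It is also unchanged by resting steps. Hence $\int U\,d\nu=U(v)$.

*Modulus.* Let $y<t$ with $t\in[v,b_0]$, and suppose that $y_j\le y$ for every $j$ with $b_{j-1}>t$. Replacing each such $y_j$ by $y$ can only decrease the factors that define $s(t)$. The product then telescopes, and

$$s(t)\ge\Big(\frac{t-y}{b_0-y}\Big)^{q-1}\ge(t-y)^{q-1}.$$

Taking $y=v$ gives $U'(t)\ge(t-v)^{q-1}$ on $(v,b_0)$, and the same bound is immediate on $(b_0,1)$. For $y<v$, taking $t=b_j$ as in (b) gives $U'(y)=s(b_j)\ge(v-y)^{q-1}$ almost everywhere. Therefore, for all $y\le t$,

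$$U(t)-U(y)\ge\int_y^t|r-v|^{q-1}dr\ge\frac2q\Big(\frac{t-y}2\Big)^q\ge\Big(\frac{t-y}3\Big)^q,$$

where the last step uses $q/2\le(3/2)^q$. This is (10). ∎

Combining these results answers the question of [4].

**Proposition 4.** *For every law $\nu$ and every $n\ge1$,*

$$B(\nu)\le R_n(\nu)\le B(\nu)+\frac{9}{(1-\gamma)n}. \tag{13}$$

*If $\nu$ is finitely supported, then $B(\nu)=v(\nu)$. Both bounds remain true if the clean-label restriction is removed.*

*Proof.* The lower bound is Proposition 3. If $\nu$ is supported on $k$ points, then Lemma 2 and Proposition 2 give, for all $n>2k$,

$$v(\nu)\le B(\nu)\le R_n(\nu)\le v(\nu)+\frac q{n-2k}.$$

Hence $B(\nu)=v(\nu)$.

The upper bound in (13) is trivial for $n<4$. Otherwise let $k=\lfloor n/4\rfloor$, so that $k\ge n/7$ and $n-2k\ge n/2$. For $Y\sim\nu$, let $\nu^-$ be the law of

$$Y^-=\min\{\lfloor kY\rfloor,k-1\}/k.$$

It has at most $k$ atoms, and $Y^-\le Y\le Y^-+1/k$. Let $f^-$ be the model of Proposition 2 for $\nu^-$.

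Give each example a second independent uniform coordinate, which the detectors ignore. Using this coordinate of the first example, let $f$ draw from the conditional law of $Y$ given that $Y^-$ equals the output of $f^-$. Then $f$ has clean law $\nu$, and we may take $f\le f^-+1/k$ at every input. By Propositions 1 and 2, every attack satisfies

$$\mathbb E[f(\widetilde x)]\le B(\nu^-)+\frac{2q}n+\frac7n\le B(\nu)+\frac{9q}n. \qquad ∎$$

We can now find the optimal replacement for (1).

**Proposition 5.** *Let $0<\mu<1$ and $0<\sigma^2\le\mu(1-\mu)$, and put $D=\mu(1-\mu)-\sigma^2$. The minimum $v^\star$ of $B(\nu)$ over laws with mean $\mu$ and variance $\sigma^2$ is as follows.*

*(i) If $\gamma\ge1/2$, then*

$$v^\star=\mu\Big(1+\frac{\sigma^2}{\mu^2}\Big)^{\gamma}.$$

*It is attained by a law on $\{0,\ \mu+\sigma^2/\mu\}$.*

*(ii) If $\gamma<1/2$, then $v^\star$ is the unique solution in $[\mu,\mu^{1-\gamma}]$ of*

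$$v^q+D\,\frac{1-v^{q-1}}{1-v}=\mu. \tag{14}$$

*It is attained by a law on $\{0,v^\star,1\}$.*

*Proof.* If $U$ is convex and $U(0)=0$, then $(U(t)-U(y))/(t-y)\ge U(t)/t$ for $y<t$. For such $U$, condition (6) therefore follows from

$$tU'(t)\le qU(t). \tag{15}$$

In particular, $t^q$ is admissible. For $Y\sim\nu$, this gives

$$B(\nu)\ge\mathbb E[Y^q]^{1/q}. \tag{16}$$

(i) Here $q\ge2$. Let $b=\mathbb E[Y^2]/\mu=\mu+\sigma^2/\mu\le1$. Jensen's inequality under the probability measure $y\,\nu(dy)/\mu$ gives $\mathbb E[Y^q]\ge\mu b^{q-1}$. By (16), $B(\nu)\ge\mu^{1-\gamma}b^\gamma$, which is the stated value. The law with mass $\mu/b$ at $b$ and the rest at $0$ has the required moments. Pooling it gives $b(\mu/b)^{1-\gamma}$, which is the same value.

(ii) Here $1<q<2$. Since $0\le D\le\mu(1-\mu)$, the left side of (14) is at most $\mu$ at $v=\mu$ and at least $\mu$ at $v=\mu^{1-\gamma}$. Let $v$ be any solution in between, and put

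$$\kappa=\frac{1-v^{q-1}}{1-v}\in(0,1),\qquad \ell(t)=t-\kappa t(1-t).$$

The affine function $\ell(t)/t$ agrees with the concave function $t^{q-1}$ at $v$ and at $1$. Thus $\ell(t)\ge t^q$ on $[0,v]$ and $\ell(t)\le t^q$ on $[v,1]$.

The function $U(t)=\max\{\ell(t),t^q\}$ is a convex, Lipschitz, increasing bijection of $[0,1]$. It satisfies (15) with equality on $(v,1)$. On $(0,v]$,

$$t\ell'(t)-q\ell(t)=t\big[\kappa(2-q)t-(1-\kappa)(q-1)\big].$$

The bracket is increasing in $t$. It is non-positive at $v$, because $\ell(v)=v^q$ and $\ell'(v)\le qv^{q-1}$. Hence (15) holds and $U$ is admissible. Every law with the given moments has $\mathbb E[Y(1-Y)]=D$, and so

$$\mathbb E[U(Y)]\ge\mathbb E[\ell(Y)]=\mu-\kappa D=v^q=U(v).$$

This proves $B(\nu)\ge v$.

For equality, let $\theta=(v-\mu)/(v-v^q)\in[0,1]$. Put masses $\theta(1-v^q)$, $1-\theta$ and $\theta v^q$ at $0$, $v$ and $1$, respectively. This law has mean $\mu$, and

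$$\mathbb E[Y(1-Y)]=(1-\theta)v(1-v)=\frac{\mu-v^q}{\kappa}=D. \tag{17}$$

Its variance is thus $\sigma^2>0$, which forces $\theta>0$. The pool starts at $1$, absorbs all mass at $0$, and lands at $(v^q)^{1-\gamma}=v$, where it stays. Hence $B=v$ for this law. Every solution of (14) in the interval therefore equals the minimum, and the solution is unique. ∎

As $\gamma\to0$, we have $v^\star\to\mu$, and (17) gives $\theta\to\sigma^2/(\mu(1-\mu))$. The optimal bias is therefore

$$v^\star-\mu=\gamma\sigma^2\,\frac{\log(1/\mu)}{1-\mu}+o(\gamma),$$

whereas (1) gives $\gamma\sigma^2+o(\gamma)$. We note that an attack attaining the right side of (16) can also be obtained by running the attack of [5] on $f^q$. Section V shows that this value is in general smaller than $B(\nu)$.

## IV. Method

The attacker does not need to know the clean law. It only needs to sample from $P$ and evaluate $f$. Given an accuracy $\xi\in(0,1)$, set

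$$\lambda=\frac13\Big(\frac{\xi}{12}\Big)^q,\qquad K=\Big\lceil\frac{q^2}{\lambda^2}\Big\rceil,\qquad N=\Big\lceil\frac{4n}{\lambda\xi}\Big\rceil.$$

The attacker first evaluates $f$ on $K$ simulated clean training sets and forms the empirical law $\widehat\nu$. It then pools $\widehat\nu$ and constructs the function $U$ of Lemma 2, which has $O(K)$ explicit pieces. Finally, it runs the greedy attack with parameters $(U_\lambda,N)$, where $U_\lambda$ is given by (8).

**Proposition 6.** *For every $f$ with clean law $\nu$, this attack achieves $\mathbb E[f(\widetilde x)]\ge B(\nu)-\xi$. It uses at most $K+nN^4=n^5(12/\xi)^{O(q)}$ evaluations of $f$. For fixed $\gamma$, it runs in time polynomial in $n$ and $1/\xi$, when samples, evaluations and real arithmetic including powers have unit cost.*

*Proof.* We first show that, for all laws $\nu$ and $\nu'$,

$$B(\nu')\ge B(\nu)-\omega\big(qW(\nu,\nu')\big). \tag{18}$$

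If $\nu$ is finitely supported, take its function $U$ from Lemma 2. Then $\int U\,d\nu'\ge U(B(\nu))-qW(\nu,\nu')$, and (10) gives (18). For a general $\nu$, round it upwards to a finite grid, which cannot decrease $B$, and let the mesh tend to zero.

Now let $U$ be the function constructed from $\widehat\nu$, and write $\widehat W=W(\nu,\widehat\nu)$. By (9) and Lemma 2,

$$U\big(C_{U_\lambda}(\nu)\big)\ge U\big(B(\widehat\nu)\big)-q\widehat W-2\lambda.$$

Combining this with (10) and (18) gives

$$C_{U_\lambda}(\nu)\ge B(\nu)-2\,\omega\big(q\widehat W+2\lambda\big).$$

The distance $\widehat W$ is the $L^1$ distance between the two distribution functions, so $\mathbb E[\widehat W]\le1/(2\sqrt K)\le\lambda/q$. By concavity of $\omega$, the last term has expectation at most $2\omega(3\lambda)=\xi/2$. Given $\widehat\nu$, (7) loses at most a further $2n/(\lambda N)\le\xi/2$. The cost follows by counting the evaluations and the pooling steps. ∎

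## V. Numerical results

We compare the optimal values with the baselines (1) and (2). All numbers are rounded evaluations of the formulas above.

### A. Given loss distribution

Let $\nu$ be uniform on $\{0,\frac14,\frac12,\frac34,1\}$, and let $\gamma=1/2$. The pool first uses part of the atom at $0$ to reach $3/4$, where it absorbs the atom there. It then absorbs the rest of the atom at $0$, followed by those at $1/4$ and $1/2$. Its positions are

$$1\to0.7500\to0.7217\to0.6585\to0.6418.$$

The optimal guarantee is thus $B(\nu)=0.6418$. The bounds (1), (2) and (16) give $0.5833$, $0.6019$ and $0.6124$, respectively.

Integrating the optimal binary bound over all thresholds would suggest the value $\int_0^1\nu((t,1])^{1-\gamma}dt=0.6872$. By Proposition 4, this cannot be guaranteed, so an online attacker cannot in general attain the binary bound at all thresholds at once.

### B. Given mean and variance

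Table I shows the bias that can be guaranteed when $\mu=1/2$ and $\sigma^2=1/8$. Since (2) depends on the whole law, we evaluate it at the law with mass $2/3$ at $1/4$ and mass $1/3$ at $1$. This law has the given moments, so (2) cannot guarantee more from the moments alone.

**Table I.** Guaranteed bias for $\mu=1/2$ and $\sigma^2=1/8$.

| $\gamma$ | Bound (1) | Bound (2) | Optimal (Proposition 5) |
|---|---|---|---|
| $1/3$ | 0.0500 | 0.0523 | 0.0686 |
| $1/2$ | 0.0833 | 0.0893 | 0.1124 |
| $3/4$ | 0.1500 | 0.1597 | 0.1777 |

## VI. Conclusion

We have determined the largest bias that tampering attacks can guarantee for a bounded real-valued loss, both for a given clean law and for a given mean and variance. Secure switched models limit every attack to this value as the number of examples grows, and an efficient clean-label attack approaches it against every learner. The result is a minimax statement, so a particular learner may be more vulnerable. The optimal bias remains to be found for the weaker resetting attacks of [4], for a prescribed correlation between attack events as in [5], and for a fixed example distribution such as uniform bits.
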